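# Necessary and Sufficient Conditions for Block-Diagonal Solutions in Node-Based Learning of Multiple Gaussian Graphical Models

Claude

*Autonomous unpublished manuscript*

**Abstract.** The perturbed-node and co-hub node joint graphical lasso split into independent subproblems whenever their solutions are block-diagonal. Mohan, London, Fazel, Witten and Lee gave necessary conditions and a sufficient condition for this, and left the gap between them open. We give one condition that is both necessary and sufficient, and we identify the connected components of the estimates. We then derive explicit sufficient conditions that contain the earlier one and also exploit the node-based penalty. In a high-dimensional Gaussian example, the earlier rule finds a single block, while the new rule finds blocks of nearly optimal size. Finally, we show that in almost quadratic time the gap can be reduced to second order in the thresholded within-block covariances. Any higher order would give an almost quadratic algorithm for triangle detection.

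## 1. Introduction

A Gaussian graphical model describes the conditional dependence among $p$ variables by the non-zero entries of a precision matrix. When the variables are measured in $K$ classes, such as several subtypes of a tumor, it is useful to estimate the $K$ networks together. Mohan et al. (2014) introduced two convex estimators that tie the networks together through their nodes. The *perturbed-node joint graphical lasso* (PNJGL) attributes differences between networks to a few nodes. The *co-hub node joint graphical lasso* (CNJGL) looks for hubs common to all networks.

An iteration of their algorithm costs $O(p^3)$ operations, so much is gained by knowing in advance that the estimates are block-diagonal. For edge-based penalties, the blocks can be read off the sample covariances exactly. For node-based penalties, the known necessary and sufficient conditions do not match, and the sufficient one ignores the node-based penalty altogether. Mohan et al. (2014, Section 8) pose the narrowing of this gap as an open problem.

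We address it by viewing the penalty as a budget at each node, shared between entries inside and outside the node's block. This leads to three results.

1. We obtain a single necessary and sufficient condition. It covers CNJGL with any $K$ and PNJGL with $K=2$, the two cases in which the gap was stated. It also yields the best possible conditions that use only the entries between blocks.
2. We obtain explicit sufficient conditions that are valid for all data. They never give a coarser partition than the earlier rule, and they can lower the cost per iteration by a power of $p$.
3. We determine how small the gap can be made in almost quadratic time, assuming that triangles cannot be detected in that time.

Section 2 reviews the estimators and earlier work. Sections 3, 4 and 5 present the three results, and Section 6 discusses their limits. All proofs are deferred to the appendices.

## 2. Background on Node-Based Estimation

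### 2.1 The PNJGL and CNJGL Formulations

Let $S^1,\dots,S^K$ be positive semidefinite sample covariance matrices with sample sizes $n_1,\dots,n_K$. Let $\lambda_1,\lambda_2>0$ and $q\in[1,\infty]$, and put $\tau=\lambda_2/2$ and $1/s+1/q=1$. For a tuple of matrices $X=(X^1,\dots,X^K)$, the vector $X_{ij}\in\mathbb R^K$ collects the $(i,j)$ entries, and $X_j$ stacks the $j$th columns. We write $[p]=\{1,\dots,p\}$ and $\operatorname{soft}(x,t)=\operatorname{sgn}(x)(|x|-t)_+$.

The *row-column overlap norm* (RCON) of a symmetric matrix, or tuple of them, is
$$\Omega_q(\Delta)=\min\Big\{\sum_j\|V_j\|_q:\ \Delta^k=V^k+(V^k)^T\text{ for all }k\Big\}.$$
Each estimator is the unique positive definite minimizer $\hat\Theta$ of
$$\sum_k n_k\{-\log\det\Theta^k+\langle S^k,\Theta^k\rangle\}+\lambda_1\sum_k\|\Theta^k\|_1+\lambda_2\mathcal R(\Theta).\tag{1}$$
PNJGL uses $\mathcal R(\Theta)=\sum_{k<l}\Omega_q(\Theta^k-\Theta^l)$, and CNJGL uses $\mathcal R(\Theta)=\Omega_q(\Theta-\operatorname{diag}\Theta)$. Unless stated otherwise, PNJGL has $K=2$.

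Fix any optimal decomposition $V$ at $\hat\Theta$. Node $j$ is *active* if $V_j\ne0$. The active nodes are the estimated perturbed nodes or co-hubs.

### 2.2 Known Conditions for Block-Diagonal Solutions

Given a partition of $[p]$ into blocks, let $T$ be the set of pairs lying in a common block. Let $X_T$ be $X$ with the entries in $T^c$ set to zero. Mohan et al. (2014) proved that $\hat\Theta$ is supported on $T$ if
$$n_k|S^k_{ij}|\le\lambda_1\quad\text{for all }(i,j)\in T^c\text{ and all }k.\tag{2}$$
Their necessary conditions are that, for all $k$,
$$\max_{T^c}n_k|S^k_{ij}|\le\lambda_1+\tau,\qquad \frac{n_k}{|T^c|}\sum_{T^c}|S^k_{ij}|\le\lambda_1+\tau\Big(\frac p{|T^c|}\Big)^{1/s},\tag{3}$$
together with $|n_1S^1_{ij}+n_2S^2_{ij}|\le2\lambda_1$ on $T^c$ for PNJGL.

Exact conditions are known for penalties that separate over pairs $(i,j)$, as happens when $q=1$. They were found for the graphical lasso by Witten et al. (2011) and Mazumder and Hastie (2012). Joint versions were treated by Danaher et al. (2014), Yang et al. (2015) and Wang et al. (2026). Vu (2018) derives such reductions from symmetry. The hub graphical lasso of Tan et al. (2014) also uses RCON and has a similar gap. We know of no earlier improvement of (2) or (3) for $q>1$.

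## 3. Exact Conditions

### 3.1 The Load of a Node

We absorb the diagonal part of the $\ell_1$ penalty by setting $\bar S^k=S^k+(\lambda_1/n_k)I$. Let $t_{ij}=\lambda_1$ for $i\ne j$ and $t_{jj}=0$. Define convex functions on $\mathbb R^K$ as follows.

- For PNJGL, $\phi_{ij}(z)=(\|z\|_\infty-t_{ij})_+$ if $|z^1+z^2|\le2t_{ij}$, and $\phi_{ij}(z)=\infty$ otherwise.
- For CNJGL, $\phi_{ij}(z)=\|((|z^k|-\lambda_1)_+)_k\|_s$ for $i\ne j$. The function $\phi_{jj}$ is zero at the origin and infinite elsewhere.

The *residual* of $\Theta$ is the tuple $Z^k=n_k\{(\Theta^k)^{-1}-\bar S^k\}$. The *load* of node $j$ is
$$L_j(Z)=\big\|(\phi_{ij}(Z_{ij}))_i\big\|_s .$$
For $i\ne j$, let $c_{ij}=\phi_{ij}(n_1S^1_{ij},\dots,n_KS^K_{ij})$. This is the contribution of the pair to the load when $i$ and $j$ lie in different blocks.

### 3.2 A Necessary and Sufficient Condition

Solve (1) on each block separately, and let $\ell_j$ be the load of $j$ in the solution for its block. Let
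$$b_j=\big\|(c_{ij})_{i:(i,j)\in T^c}\big\|_s .$$

**Theorem 1.** *For every $q\in[1,\infty]$, the estimate $\hat\Theta$ is supported on $T$ if and only if*
$$\|(\ell_j,b_j)\|_s\le\tau\quad\text{for all }j.\tag{4}$$

The block solutions must be computed in any case. Given their inverses, checking (4) costs $O(Kp^2)$ operations.

We always have $\ell_j\le\tau$, and (2) is the special case in which every $b_j$ is zero. In the other direction, (4) gives $b_j\le\tau$ for all $j$. This implies the earlier necessary conditions, because $c_{ij}\le b_j$ and, by Hölder's inequality, $\sum_{T^c}c_{ij}\le|T^c|^{1/q}p^{1/s}\max_jb_j$.

The next result shows that no more can be learned from the entries between blocks.

**Corollary 2.** *Fix the entries of $S^1,\dots,S^K$ on $T^c$, and consider their positive semidefinite completions.*

*(a) Some completion has its estimate supported on $T$ if and only if $b_j\le\tau$ for all $j$.*

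*(b) Let $q>1$, and for CNJGL suppose that every block has at least two nodes. Then every completion has its estimate supported on $T$ if and only if (2) holds.*

### 3.3 The Connected Components of the Estimate

For $U\subseteq[p]$, let $G_U$ be the graph that joins $i\ne j$ when $c_{ij}=\infty$, or when $c_{ij}>0$ and $\{i,j\}$ meets $U$. Condition (2) yields the components of $G_{[p]}$. By the components of $\hat\Theta$ we mean those of the union of the $K$ estimated networks.

**Theorem 3.** *Let $q>1$, and let $H$ be the set of active nodes. The components of $\hat\Theta$ are exactly the components of $G_H$.*

For CNJGL, thresholding at $\lambda_1$ is therefore exact once it is confined to the rows and columns of the co-hubs.

### 3.4 PNJGL with More Than Two Classes

For $A\subseteq[K]$, let $e^A_{ij}=(|\sum_{k\in A}n_kS^k_{ij}|-|A|\lambda_1)_+$. Each pair of classes now has its own active set $H_{kl}$.

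**Proposition 4.** *Consider PNJGL with any $K\ge2$.*

*(a) If $\hat\Theta$ is supported on $T$, then $\|(e^A_{ij})_{i:(i,j)\in T^c}\|_s\le|A|(K-|A|)\tau$ for all $j$ and $A$.*

*(b) Condition (4) remains sufficient with the following definitions. Let $c_{ij}$ be the least $c\ge0$ with $e^A_{ij}\le|A|(K-|A|)c$ for all $A$, or $\infty$ if there is none. Let $\ell_j=\max_{k<l}\|\Lambda^{kl}_j\|_s$, where $\Lambda^{kl}$ are the subgradients of the terms $\lambda_2\Omega_q$ in the optimality conditions of the block problem.*

*(c) Let $q>1$. For $i\ne j$, partition $[K]$ into the components of the graph that joins $k$ and $l$ when $i,j\notin H_{kl}$. Join $i$ and $j$ if $e^A_{ij}>0$ for some part $A$. The resulting graph has the same components as $\hat\Theta$.*

## 4. Explicit Sufficient Conditions

We next seek a partition before any subproblem is solved. Choose a set $U$ of candidate active nodes, and let $T$ be given by the components of $G_U$. For each $j\notin U$ we construct numbers $\bar c_{ij}$ that bound the terms of its load. On $T^c$ we take $\bar c_{ij}=c_{ij}$. This approach follows safe screening (El Ghaoui et al., 2012) and the primal-dual witness method (Wainwright, 2009).

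### 4.1 Bounds for the PNJGL Formulation

The following quantities are defined for both formulations, since Section 5 also uses them. Let $N=\sum_kn_k$ and $n_0=\min_kn_k$, and put
$$d_j=\frac1N\sum_kn_k\bar S^k_{jj},\qquad D=\operatorname{diag}(d),\qquad Y^k=n_k(D-\bar S^k),\qquad \|z\|_{ij}^2=\sum_k\frac{(z^k)^2}{n_0n_kd_id_j}.$$
Let $\mathcal F_{ij}$ be the set $\{\phi_{ij}=0\}$ if $\{i,j\}$ meets $U$, and $\{\phi_{ij}<\infty\}$ otherwise. Define
$$r_{ij}=\min_{z\in\mathcal F_{ij}}\|Y_{ij}-z\|_{ij},\qquad a_j=\Big(\sum_ir_{ij}^2\Big)^{1/2}.$$
Off the diagonal, $r_{ij}$ is the standardized size of a soft-thresholded covariance.

Start from $x_j=N\{pd_j/(n_0\lambda_1)\}^{1/2}$, and apply the entrywise update $x\leftarrow\min\{x,a+rx\}$ any number of times. On a block where $r$ has spectral radius below one, $x$ is then at most $(I-r)^{-1}a$ plus a geometrically vanishing term. That condition is a form of walk-summability (Malioutov et al., 2006), but the bounds are valid without it.

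For PNJGL, let $\Pi_{ij}z=z-(n_1,n_2)\operatorname{soft}(z^1+z^2,2t_{ij})/N$. For $(i,j)\in T$, set
$$\bar c_{ij}=\Big(\|\Pi_{ij}Y_{ij}\|_\infty+\sqrt{n_1n_2d_id_j}\;x_j\min\{x_i,\sqrt{N/n_0}\}-t_{ij}\Big)_+ .$$

### 4.2 Bounds for the CNJGL Formulation

For CNJGL we use a regression bound, which remains useful when hubs are strongly correlated with their neighbors. Fix a class $k$ and a non-singleton block $B$, and let $J=B\cap U$. For $j\in B\setminus J$, let
$$g^k_j=y_j^T(\bar S^k_{JJ})^{-1}y_j/\bar S^k_{jj}.$$
Here $y_j$ is $S^k_{Jj}$ or $\operatorname{soft}(S^k_{Jj},\lambda_1/n_k)$, whichever gives the smaller value. Since $\bar S^k\succ0$, we have $g^k_j<1$. Put
$$\kappa^k=|J|+\sum_{j\in B\setminus J}g^k_j,\qquad v^k_j=\begin{cases}\bar S^k_{jj}&j\in J,\\ \bar S^k_{jj}\min\{1,\kappa^kg^k_j\}&j\in B\setminus J.\end{cases}$$
Set $\bar c_{jj}=0$ for every $j$. For distinct $i,j\in B$, set
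$$\bar c_{ij}=\Big\|\Big(\big(n_k|S^k_{ij}|+n_k\sqrt{v^k_iv^k_j}-\lambda_1\big)_+\Big)_k\Big\|_s .$$

### 4.3 The Sufficient Condition

**Theorem 5.** *Let $q\in[1,\infty]$ and $U\subseteq[p]$. If*
$$\|(\bar c_{ij})_i\|_s\le\tau\quad\text{for all }j\notin U,\tag{5}$$
*then $\hat\Theta$ is block-diagonal with respect to the components of $G_U$.*

For $U=[p]$, condition (5) is vacuous, and we recover the sufficient condition of Mohan et al. (2014). To find a smaller set, start from $U=\emptyset$ and repeatedly add all nodes that violate (5). Every $G_U$ is a subgraph of $G_{[p]}$, so the resulting partition is never coarser than theirs.

For PNJGL, a check costs $O(p^2)$ per update of $x$. For CNJGL it costs $O(K(p^2+pu^2))$, where $u$ is the largest value of $|J|$.

**Remark.** Consider PNJGL with $n_1=n_2=n$, $S^1=I+\rho\mathsf A$ and $S^2=I-\rho\mathsf A$. Here $\mathsf A$ is the adjacency matrix of a path on $p\ge3$ nodes, and $\lambda_1/n<\rho\le1/2$. Condition (2) gives one block. With $U=\emptyset$ we have $r=0$, and one update gives $x=0$. Theorem 5 then gives $p$ blocks whenever $2^{1/s}(n\rho-\lambda_1)\le\tau$. By Theorem 1, this threshold is exact.

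### 4.4 Evaluation of Speed-Ups on Gaussian Data

Fix $K\ge2$, $\alpha\in(0,1/2)$, $\theta\in(1-\alpha,1)$ and $c_0>0$. Fix positive definite $m\times m$ correlation matrices $\Sigma^1_0,\dots,\Sigma^K_0$. In class $k$, draw $n=\lceil p^\theta\rceil$ independent observations from $N(0,\Sigma^k_0\oplus I_{p-m})$, and let $S^k$ be their second-moment matrix. Apply CNJGL with $q=2$, $\lambda_1=\sqrt{2\alpha n\log p}$ and $\lambda_2=c_0n$.

**Proposition 6.** *With probability tending to one as $p\to\infty$:*

*(a) condition (2) holds only for the partition with one block;*

*(b) the procedure of Section 4.3 stops within $m+1$ checks, and its non-singleton blocks contain at most $p^{1-\alpha+o(1)}$ nodes in total;*

*(c) unless $\hat\Theta$ is diagonal, it has a component with at least $p^{1-\alpha-o(1)}$ nodes.*

The cost per iteration thus falls from order $p^3$ to $p^{3-3\alpha+o(1)}$. For a non-diagonal estimate, even the true partition would not improve this exponent.

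## 5. How Small Can the Gap Be Made in Quadratic Time?

Conditions (2) and (3) take $O(p^2)$ operations. We now ask how closely (4) can be approximated at nearly that cost. In this section $q=2$, $K$ is fixed, and all inputs are rationals with $O(\log p)$ bits.

For a given partition, define the *margin*
$$\mu=\tau-\max\big\{(\ell_j^2+b_j^2)^{1/2}:b_j>0\big\},$$
where an empty maximum is zero. By Theorem 1, $\hat\Theta$ is supported on $T$ exactly when $\mu\ge0$. Compute $r$ with $U=[p]$. Let $\epsilon=\max_B\|r_{BB}\|_F$, the maximum being over the blocks of the partition, and let $\nu=\max_{k,j}n_kd_j$.

**Theorem 7.** *Suppose that each $r_{BB}$ has spectral norm at most $1/2$. In deterministic time $p^{2+o(1)}$ one can compute numbers $\hat\ell_j$ with $|\hat\ell_j-\ell_j|\le5\nu\epsilon^2$ for all $j$.*

*Consequently, the first of the following conditions is necessary for $\hat\Theta$ to be supported on $T$, and the second is sufficient. Each is imposed at all $j$ with $b_j>0$:*
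$$(\hat\ell_j-5\nu\epsilon^2)_+^2+b_j^2\le\tau^2,\qquad(\hat\ell_j+5\nu\epsilon^2)^2+b_j^2\le\tau^2 .$$
*Together they decide every instance with $|\mu|>10\nu\epsilon^2$.*

By comparison, (2) and (3) leave margins of order $\tau$ undecided even when $\epsilon=0$, as the path example shows. The proof compares the estimate with a thresholding-type approximation, in the spirit of Fattahi and Sojoudi (2019). It computes that approximation by network flow. Connections between structured penalties and flows were developed by Mairal et al. (2011); see also Obozinski and Bach (2012).

We now show that the exponent two is hard to improve.

**Theorem 8.** *Fix $\gamma>0$, $K=2$, and either formulation. From any graph on $m$ vertices, with $m$ sufficiently large, one can construct in time $m^{2+o(1)}$ an instance and a partition with*
$$p=6m+1,\qquad\epsilon\le1/2,\qquad|\mu|>\nu\epsilon^{2+\gamma},$$
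*such that $\hat\Theta$ is supported on $T$ if and only if the graph has no triangle.*

A $p^{2+o(1)}$-time test that is exact, or merely has a gap of order above two, would therefore detect triangles in time $m^{2+o(1)}$. No such algorithm is known. The best known method uses matrix multiplication (Itai and Rodeh, 1978), for which a recent preprint gives the exponent $9/4$ (OpenAI, 2026). The barrier is conditional, and it would vanish if that exponent were two.

## 6. Discussion

Theorem 1 closes the gap between the necessary and sufficient conditions for PNJGL and CNJGL. It depends on the solutions within the blocks. Corollary 2 shows that within-block information cannot be avoided, and Theorem 8 indicates that it cannot be obtained exactly in quadratic time. Theorems 5 and 7 give conditions that need no block solutions.

Several questions remain.

- For PNJGL with $K\ge3$, Proposition 4 identifies the components, but its conditions (a) and (b) do not match. We have no analogue of Theorem 5 in that case.
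- Theorem 7 is informative only when the thresholded within-block covariances are small. Sharp fast tests under strong dependence are open.
- Our evaluation of the speed-ups is theoretical. Their size on real data remains to be measured.

## Appendix A. Dual Characterization

The objective (1) equals $\sum_kn_k\{-\log\det\Theta^k+\langle\bar S^k,\Theta^k\rangle\}+P(\Theta)$, where
$$P(\Theta)=\sum_{i,j}t_{ij}\|\Theta_{ij}\|_1+\lambda_2\mathcal R(\Theta).$$
For symmetric $\Lambda$ we have $\langle\Lambda,V+V^T\rangle=2\langle\Lambda,V\rangle$. Hence $\lambda_2\Omega_q$ is the support function of the symmetric $\Lambda$ with $\max_j\|\Lambda_j\|_s\le\tau$, as in Mohan et al. (2014, Appendix A).

It follows that $P$ is the support function of the set $\mathcal C$ of tuples
$$Z^k=\Gamma^k+\sum_{l\ne k}\Lambda^{kl}\quad\text{(PNJGL, any }K),\qquad Z=\Gamma+\Lambda\quad\text{(CNJGL)}.\tag{6}$$
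Here all matrices are symmetric, $\|\Gamma_{ij}\|_\infty\le t_{ij}$, and each $\Lambda$ obeys the column bound above. For PNJGL, $\Lambda^{lk}=-\Lambda^{kl}$. For CNJGL, $\Lambda$ has zero diagonal. A tuple $\Theta$ with residual $Z$ minimizes (1) if and only if
$$Z\in\mathcal C\quad\text{and}\quad\langle Z,\Theta\rangle=P(\Theta).\tag{7}$$

For CNJGL, the least value of $\|\Lambda_{ij}\|_s$ compatible with $Z_{ij}$ is $\phi_{ij}(Z_{ij})$. For two-class PNJGL, $\Lambda_{ij}$ must lie within $t_{ij}$ of both $Z^1_{ij}$ and $-Z^2_{ij}$, which gives the same conclusion. In these two cases, therefore,
$$\mathcal C=\{Z:L_j(Z)\le\tau\text{ for all }j\}.$$

Under (7), each term of any decomposition (6) attains its own support function. We record two consequences.

First, for an RCON term with optimal decomposition $V$, we have $\sum_j\langle\Lambda_j,V_j\rangle=\tau\sum_j\|V_j\|_q$. Hölder's inequality gives
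$$\|\Lambda_j\|_s=\tau\quad\text{whenever }V_j\ne0.\tag{8}$$
This saturation is familiar for the latent group lasso (Obozinski et al., 2011). Applied to the minimal $\Lambda$, it shows that active nodes have load $\tau$.

Second, zeroing a symmetric pair of entries of $\Lambda$ preserves the column bound. Every entry therefore contributes a nonnegative amount to the RCON term, and
$$\langle Z_{ij},\Theta_{ij}\rangle\ge t_{ij}\|\Theta_{ij}\|_1.\tag{9}$$

The next lemma adapts the use of Fischer's inequality by Mohan et al. (2014). Throughout, $W^k=(\Theta^k)^{-1}$.

**Lemma 9.** *If $\Theta$ is positive definite and $\sum_kn_k\Theta^k_{ij}W^k_{ij}\ge0$ for all $(i,j)\in T^c$, then $\Theta$ is supported on $T$.*

*Proof.* Fischer's inequality states that $\det W^k_T\ge\det W^k$. Hence
$$0\ge\sum_kn_k\{\operatorname{tr}(\Theta^kW^k_T)-p\}\ge\sum_kn_k\log\det(\Theta^kW^k_T)\ge0.$$
The middle step is $y-1\ge\log y$, applied to the eigenvalues of $(\Theta^k)^{1/2}W^k_T(\Theta^k)^{1/2}$. Equality forces all of them to equal one, so $W^k_T=W^k$. ∎

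We also need a *relaxed problem*. For $U\subseteq[p]$, let $\mathcal C_U$ consist of the symmetric $Z$ with every $\phi_{ij}(Z_{ij})$ finite and with $L_j(Z)\le\tau$ for $j\in U$. Maximize $\sum_kn_k\log\det W^k$ over $Z\in\mathcal C_U$, where $W^k=\bar S^k+Z^k/n_k\succ0$.

The point $Z=0$ is feasible. Finiteness of $\phi_{jj}$ forces $\sum_kZ^k_{jj}=0$, so the feasible $W$ are bounded and a maximizer exists. It satisfies
$$\langle\Theta,Z'-Z\rangle\le0\quad\text{for all }Z'\in\mathcal C_U.\tag{10}$$
Changing one symmetric pair of entries gives
$$\langle\Theta_{ij},z-Z_{ij}\rangle\le0\quad\text{if }\phi_{ij}(z)\le\phi_{ij}(Z_{ij})\text{ or }z\in\mathcal F_{ij}.\tag{11}$$
If also $L_j(Z)\le\tau$ for all $j\notin U$, then $Z\in\mathcal C\subseteq\mathcal C_U$. In that case (10) implies (7), and $\Theta=\hat\Theta$.

## Appendix B. Proofs for Section 3

**Proof of Theorem 1.** The map $Z\mapsto Z_T$ sends $\mathcal C$ onto the product of the corresponding sets for the blocks. So $P$ is additive over the blocks of a tuple supported on $T$. The tuple $\tilde\Theta$ assembled from the block solutions is therefore the unique minimizer among such tuples.

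Its residual satisfies $\langle\tilde Z,\tilde\Theta\rangle=P(\tilde\Theta)$, by summing (7) over blocks. Hence $\tilde\Theta=\hat\Theta$ if and only if $\tilde Z\in\mathcal C$. On $T^c$ we have $\tilde Z^k_{ij}=-n_kS^k_{ij}$. Since $\phi_{ij}$ is even, $L_j(\tilde Z)=\|(\ell_j,b_j)\|_s$. ∎

**Proof of Corollary 2.** Theorem 1 gives necessity in (a) and sufficiency in (b).

For sufficiency in (a), take $\bar S^k_T=\sigma I$, with $\sigma$ large enough that $S^k\succeq0$. The block solutions are $I/\sigma$, so every $\ell_j$ is zero.

For necessity in (b), suppose that $b_j>0$. Since $s<\infty$, it is enough to modify this completion so that $\ell_j=\tau$.

For PNJGL, raise $\bar S^1_{jj}$ by more than $\tau/n_1+\tau/n_2$. The block solution is diagonal by Theorem 1. Since $|Z^k_{jj}|\le\tau$, we have $W^1_{jj}\ne W^2_{jj}$. So $j$ is active.

For CNJGL, choose $i\ne j$ in the same block and set $n_1S^1_{ij}>\lambda_1+\tau$, enlarging $\sigma$ if needed. By Theorem 1, the block solution has $\{i,j\}$ as its only non-singleton component. One of $i,j$ is active, and their loads are equal. ∎

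**Proof of Theorem 3 and Proposition 4(c).** Suppose first that $\hat\Theta$ is supported on $T$. For each RCON term, both $\Lambda$ and $\Lambda_T$ attain the support function. By (8), their columns have the same norm at every active node. As $s<\infty$, we get $\Lambda_{ij}=0$ whenever $(i,j)\in T^c$ meets that term's active set.

On $T^c$ we have $Z^k_{ij}=-n_kS^k_{ij}$. In Theorem 3, it follows that $c_{ij}<\infty$, and that $c_{ij}=0$ if the pair meets $H$. In Proposition 4(c), summing (6) over a part $A$ removes all the $\Lambda$ terms, so $e^A_{ij}=0$. Thus no edge of the stated graph joins two components of $\hat\Theta$.

Conversely, let $i\ne j$ be non-adjacent in that graph. We claim that
$$-\sum_kn_kS^k_{ij}\hat\Theta^k_{ij}\le\lambda_1\|\hat\Theta_{ij}\|_1.$$
For CNJGL, either $c_{ij}=0$ or $\hat\Theta_{ij}=0$, and the claim holds in both cases. For PNJGL, $\hat\Theta^k_{ij}$ is constant on each part $A$, and $e^A_{ij}=0$, so it holds again.

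With (9), the claim gives $\sum_kn_k\hat\Theta^k_{ij}W^k_{ij}\ge0$. By Lemma 9, $\hat\Theta$ is block-diagonal with respect to the components of the graph. ∎

**Proof of Proposition 4(a) and (b).** On $T^c$, summing (6) over $A$ gives $e^A_{ij}\le\sum_{k\in A,\,l\notin A}|\Lambda^{kl}_{ij}|$. Taking column norms proves (a).

For (b) we use Lemma 3.3 of Wang et al. (2026). It states that $z\in\mathbb R^K$ can be written as $z^k=\Gamma^k+\sum_{l\ne k}\Lambda^{kl}$, with scalars satisfying $|\Gamma^k|\le\lambda_1$, $|\Lambda^{kl}|\le c$ and $\Lambda^{lk}=-\Lambda^{kl}$, if and only if
$$\Big|\sum_{k\in A}z^k\Big|\le|A|\lambda_1+|A|(K-|A|)c\quad\text{for all }A.$$
The case $c=0$ is immediate. Taking $c=c_{ij}$ extends the block decompositions (6) to $T^c$. Condition (4) guarantees the column bounds, so the assembled block solutions satisfy (7). ∎

## Appendix C. Proof of Theorem 5

Let $Z,W,\Theta$ solve the relaxed problem for $U$. If $i\ne j$ are non-adjacent in $G_U$, then $(-n_kS^k_{ij})_k\in\mathcal F_{ij}$. By (11) and Lemma 9, $\Theta$ is supported on $T$, and so $\phi_{ij}(Z_{ij})=c_{ij}$ on $T^c$.

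It remains to prove that $\phi_{ij}(Z_{ij})\le\bar c_{ij}$ for $(i,j)\in T$ with $j\notin U$. Condition (5) then gives $\Theta=\hat\Theta$.

### C.1 A Bound for Both Formulations

Define
$$E^k=n_k(D\Theta^kD-D),\qquad F^k=n_k(W^k-D)=Z^k-Y^k,\qquad M^k=E^k+F^k.$$
Multiplying out shows that
$$n_kM^k=F^k\Theta^kF^k=-E^kD^{-1}F^k.\tag{12}$$
In particular $M^k\succeq0$. Let $\xi_j=\{\sum_kM^k_{jj}/(n_0d_j)\}^{1/2}$.

Write $\langle\cdot,\cdot\rangle_{ij}$ for the inner product of $\|\cdot\|_{ij}$. The coordinates of any point in the domain of $\phi_{jj}$ sum to zero. Hence, whenever $\phi_{ij}(z)<\infty$,
$$\langle E_{ij},z-Z_{ij}\rangle_{ij}=\langle\Theta_{ij},z-Z_{ij}\rangle/n_0.\tag{13}$$

**Lemma 10.** *We have $\|M_{ij}\|_{ij}\le\xi_i\xi_j$ and $\|F_{ij}\|_{ij}\le\sqrt{N/n_0}\,\xi_j$. Moreover, $\xi\le a+r\xi$ and $\xi\le x$.*

*Proof.* The first bound follows from $(M^k_{ij})^2\le M^k_{ii}M^k_{jj}$ and $n_k\ge n_0$. For the second, note that $\sum_kn_kW^k_{ii}=Nd_i$. Cauchy–Schwarz and (12) then give
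$$(F^k_{ij})^2\le W^k_{ii}(F^k\Theta^kF^k)_{jj}\le Nd_iM^k_{jj},$$
and we sum over $k$ with the weights of $\|\cdot\|_{ij}$.

Let $z$ be the point of $\mathcal F_{ij}$ nearest to $Y_{ij}$. By (11) and (13),
$$-\langle E_{ij},F_{ij}\rangle_{ij}\le\langle E_{ij},Y_{ij}-z\rangle_{ij}\le r_{ij}\|E_{ij}\|_{ij}.$$
Since $E=M-F$, this implies $\|E_{ij}\|_{ij}\le r_{ij}+\xi_i\xi_j$. The second identity in (12) now gives
$$\xi_j^2=-\sum_i\langle E_{ij},F_{ij}\rangle_{ij}\le a_j^2+\xi_j(r\xi)_j.$$
If $\xi_j>a_j$, division by $\xi_j$ gives $\xi_j\le a_j+(r\xi)_j$. Otherwise this inequality is trivial.

Taking $Z'=0$ in (10) gives $\sum_kn_k\langle\bar S^k,\Theta^k\rangle\le Np$. So $\sum_k\operatorname{tr}\Theta^k\le Np/\lambda_1$. As $\sum_kF^k_{jj}=0$,
$$\xi_j^2\le\frac{d_j}{n_0}\sum_kn_k\Theta^k_{jj}\le\frac{N^2pd_j}{n_0\lambda_1}.$$
Thus $\xi\le x$ initially, and each update preserves this inequality. ∎

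### C.2 The PNJGL Bound

The map $\Pi_{ij}$ is the projection, in $\|\cdot\|_{ij}$, onto the strip $\{\phi_{ij}<\infty\}$. On the strip, $\|\Pi_{ij}z\|_\infty=\|z\|_\infty$. On its two sides,
$$\|\Pi_{ij}z\|_\infty=t_{ij}+|n_2(z^1\mp t_{ij})-n_1(z^2\mp t_{ij})|/N.$$
So the continuous function $z\mapsto\|\Pi_{ij}z\|_\infty$ is 1-Lipschitz for $\|\cdot\|_\infty$.

We have $Z+E=Y+M$. By (11) and (13), $Z_{ij}$ is the projection of $Y_{ij}+M_{ij}$ onto the set $\{\phi_{ij}\le\phi_{ij}(Z_{ij})\}$. If $\Pi_{ij}(Y_{ij}+M_{ij})$ lies in this set, it equals $Z_{ij}$. If it does not, it has a larger value of $\phi_{ij}$. In either case,
$$\phi_{ij}(Z_{ij})\le\big(\|\Pi_{ij}Y_{ij}\|_\infty+\|M_{ij}\|_\infty-t_{ij}\big)_+.$$
The same bound holds with $F$ in place of $M$, because $Z_{ij}=\Pi_{ij}(Y_{ij}+F_{ij})$. Now use $\|z\|_\infty\le\sqrt{n_1n_2d_id_j}\,\|z\|_{ij}$ and Lemma 10.

### C.3 The CNJGL Bound

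Restrict all matrices to a non-singleton block $B$, fix $k$, and drop the superscript. We have $W_{jj}=\bar S_{jj}$. By (11), $\Theta_{ij}=0$ for distinct $i,j\notin J$, because $\mathcal F_{ij}=\mathbb R^K$.

For $j\in B$, let $\beta_j=W_{JJ}^{-1}W_{Jj}$ and $w_j=\beta_j^TW_{JJ}\beta_j\le\bar S_{jj}$. The Schur complement of $W_{JJ}$ is diagonal. Therefore $W_{ij}=\beta_i^TW_{JJ}\beta_j$ for $i\ne j$, and $|W_{ij}|\le\sqrt{w_iw_j}$. It suffices to show that $w_j\le\kappa g_j\bar S_{jj}$ for $j\notin J$.

Extend $\beta_j$ by zeros, and let $\mathbf e_j$ be a coordinate vector. Block inversion gives
$$\Theta=(W_{JJ}^{-1}\oplus0)+\sum_{j\notin J}\Theta_{jj}(\mathbf e_j-\beta_j)(\mathbf e_j-\beta_j)^T,\qquad\Theta_{jj}\ge1/\bar S_{jj}.$$

Let $X$ be $\bar S$ with each $\bar S_{Jj}$, $j\notin J$, replaced symmetrically by $y_j$. Then $n_k|X_{ij}-\bar S_{ij}|\le t_{ij}$. Changing only coordinate $k$ in (11) gives
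$$\Theta_{ij}X_{ij}\le\Theta_{ij}W_{ij}.\tag{14}$$
Completing the square shows that $(\mathbf e_j-\beta_j)^TX(\mathbf e_j-\beta_j)\ge\bar S_{jj}(1-g_j)$. Summing (14) over the block therefore yields
$$|B|\ge\langle\Theta,X\rangle\ge\operatorname{tr}(W_{JJ}^{-1}\bar S_{JJ})+\sum_{j\notin J}(1-g_j).$$
So $\operatorname{tr}(W_{JJ}^{-1}\bar S_{JJ})\le\kappa$, which implies $W_{JJ}^{-1}\preceq\kappa\bar S_{JJ}^{-1}$.

Finally, fix $j\notin J$ and sum (14) over $i\in J$. Since $\Theta_{Jj}=-\Theta_{jj}\beta_j$, we get $w_j\le\beta_j^Ty_j$. By Cauchy–Schwarz,
$$w_j\le y_j^TW_{JJ}^{-1}y_j\le\kappa g_j\bar S_{jj}.\qquad∎$$

## Appendix D. Proof of Proposition 6

Call the nodes $j>m$ noise nodes, and let $X^k_j\in\mathbb R^n$ be the data for node $j$ in class $k$. All claims below hold with probability tending to one.

Uniformly in $j$ and $k$, $\|X^k_j\|_2^2=(1+o(1))n$. Condition on the data for node $j$. The variables $nS^k_{ij}$, over noise nodes $i\ne j$ and classes $k$, are then independent $N(0,\|X^k_j\|_2^2)$. Each exceeds $\lambda_1$ in absolute value with probability $p^{-\alpha+o(1)}$.

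Chernoff and union bounds now give two facts. Every node has degree $p^{1-\alpha+o(1)}$ in $G_{[p]}$. Also, $|S^k_{ij}|=O(\sqrt{\log p/n})$ whenever $i\ne j$ and one of them is a noise node.

(a) Condition on the data for two nodes. Each other noise node is joined to the first through class 1, and to the second through class 2, with probability $p^{-2\alpha+o(1)}$. These events are independent and $2\alpha<1$. By a union bound, every pair has a common neighbor, so $G_{[p]}$ is connected.

(b) Let $U\subseteq[m]$. By the degree bound, the non-singleton components of $G_U$ contain at most $p^{1-\alpha+o(1)}$ nodes. The eigenvalues of $\bar S^k_{JJ}$ are bounded away from zero, so $g^k_j=O(\log p/n)$ for noise nodes. Since $\theta>1-\alpha$, we get $\kappa^k=O(1)$.

For a noise node $j$, it follows that $\bar c_{ij}=O(\sqrt{n\log p})$. Moreover, $\bar c_{ij}=0$ unless $i$ is in the block of $j$ or adjacent to $j$ in $G_{[p]}$. Hence
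$$\sum_i\bar c_{ij}^2\le np^{1-\alpha+o(1)}=o(\tau^2).$$
No noise node is ever added to $U$, which proves (b).

(c) A non-diagonal estimate has an active node. By Theorem 3, its component contains all its neighbors in $G_{[p]}$. ∎

## Appendix E. Proof of Theorem 7

*Approximation.* Write $\|X\|_\star^2=\sum_{i,j}\|X_{ij}\|_{ij}^2$. Apply Appendix C.1 to one block, with $U$ equal to the whole block. By (10) and (13), $Z$ is the projection of $Y+M$ onto $\mathcal C$ in this norm. Let $Z^0$ be the projection of $Y$.

Lemma 10 and the spectral assumption give $\|\xi\|_2\le2\|a\|_2\le2\epsilon$. Projections are nonexpansive, so
$$\|Z-Z^0\|_\star\le\|M\|_\star\le\|\xi\|_2^2\le4\epsilon^2.$$
On its domain, $\phi_{ij}$ is 1-Lipschitz for the Euclidean norm. Therefore $L_j$ is $\nu$-Lipschitz on $\mathcal C$ for $\|\cdot\|_\star$, and it suffices to compute $Z^0$ to within $\epsilon^2/2$.

If $\epsilon=0$, then $Z=Y$ on each block and all $\ell_j$ vanish. Otherwise $\epsilon\ge p^{-O(1)}$ by the assumption on the inputs, so inverse polynomial accuracy is enough.

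*Reduction to flow.* For $(i,j)\in T$ and $f\in[0,1]$, let
$$\psi_{ij}(f)=\min\{\|Y_{ij}-z\|_{ij}^2:\phi_{ij}(z)\le\tau\sqrt f\}.$$
This is a convex nonincreasing function of $\sqrt f$, and hence a convex function of $f$. Evaluating it is a convex problem in fixed dimension, solvable to accuracy $p^{-O(1)}$ in polylogarithmic time.

Computing $Z^0$ for all blocks amounts to minimizing $\sum_T\psi_{ij}(f_{ij})$ over symmetric $f\ge0$ with row and column sums at most one. Symmetry can be dropped, since averaging $f$ with $f^T$ does not increase the cost. If a symmetric $f$ is within $\zeta$ of optimal, the associated points $z$ form a feasible tuple within $\sqrt\zeta$ of $Z^0$. This follows from the inequality $\|Z'-Y\|_\star^2\ge\|Z^0-Y\|_\star^2+\|Z'-Z^0\|_\star^2$ for feasible $Z'$.

The sublevel set of $\phi_{ij}$ at level $y$ is the sum of $\{\phi_{ij}=0\}$ and $y$ times a fixed bounded set. Hence $|\psi_{ij}(f)-\psi_{ij}(f')|\le p^{O(1)}|f-f'|^{1/2}$. Rounding down, we may restrict $f$ to multiples of $1/Q$, for a sufficiently large integer $Q=p^{O(1)}$.

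*Solving the flow problem.* We use iterative refinement, in the style of Adil et al. (2019). Given a feasible grid point $f$, let $\tilde\psi_{ij}$ interpolate $\psi_{ij}$ linearly at $0$, $1$, $f_{ij}$ and those points $f_{ij}\pm2^u/Q$, $u=0,1,\dots$, that lie in $[0,1]$. Then $\tilde\psi_{ij}$ is convex, dominates $\psi_{ij}$, and has $O(\log p)$ pieces.

Minimizing $\sum\tilde\psi_{ij}$ is a linear minimum-cost flow problem from rows to columns, with one arc per piece. It has an optimum on the grid.

Let $f^*$ be an optimal grid point for $\sum\psi_{ij}$. Some breakpoint of $\tilde\psi_{ij}$ lies between $(f_{ij}+f^*_{ij})/2$ and $f^*_{ij}$. At that breakpoint and at $f_{ij}$, the function $\tilde\psi_{ij}$ lies on or below the chord of $\psi_{ij}$ from $f_{ij}$ to $f^*_{ij}$. By convexity,
$$\tilde\psi_{ij}\big((f_{ij}+f^*_{ij})/2\big)\le\{\psi_{ij}(f_{ij})+\psi_{ij}(f^*_{ij})\}/2.$$
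Each linear problem thus halves the optimality gap. Starting from $f=0$, $O(\log p)$ rounds suffice. Rounding the slopes to $O(\log p)$ bits adds an arbitrarily small inverse polynomial error per round.

By Theorem 1.1 of van den Brand et al. (2023), a minimum-cost flow with $e$ arcs and polynomially bounded integer data can be found deterministically in time $e^{1+o(1)}$. Here $e=O(p^2\log p)$. ∎

## Appendix F. Proof of Theorem 8

*Construction.* Let $\mathsf A$ be the adjacency matrix of the graph. The nodes are a set $J$ of size $m$, a set $R=R_0\cup R_1$ with $|R_0|=m$ and $|R_1|=4m$, and one further node $0$. The blocks are $B=J\cup R$ and $\{0\}$.

Let $\mathsf B$ be the symmetric matrix on $B$ that equals $\mathsf A$ on $J\times R_0$, one on $J\times R_1$, and zero on $J\times J$ and $R\times R$. Let $\mathsf A'$ equal $\mathsf A$ on $R_0\times R_0$ and zero elsewhere. The entries of $\mathsf B^2$ on $R\times R$ are at most $m$, and on $R_0\times R_0$ they count common neighbors in the graph.

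Take $n_1=n_2=1$; any other common value merely rescales the tuning parameters. For an integer $C\ge4$, put
$$\eta=p^{-C},\qquad\lambda_1=p\eta^2,\qquad\tau=\eta^2/8,$$
$$\bar S^1_{BB}=I+\eta\mathsf B-(\lambda_1-\eta^2/2)\mathsf A',\qquad\bar S^2_{BB}=I+\eta\mathsf B.$$
Set $\bar S^k_{00}=1$, and $S^1_{0j}=\lambda_1+\tau/p$ for $j\in R_0$. All other entries between blocks are zero.

For large $m$, both $S^k$ are positive definite. The nodes with $b_j>0$ are those of $R_0$, where $b_j=\tau/p$, and node $0$, where $b_0=\sqrt m\,\tau/p$ and $\ell_0=0$. Also $\nu=1$ and $\epsilon\le2p\eta$.

Suppose that $W$ differs from $I+\eta\mathsf B$ by at most $3\lambda_1$ in each entry. Then $\|W-I\|_{\mathrm{op}}=O(p\eta)$ and $\|(W-I)^2-\eta^2\mathsf B^2\|_{\mathrm{op}}=O(p^3\eta^3)$. Since $p^3\eta^3=o(\eta^2)$, the Neumann series for $\Theta=W^{-1}$ gives, uniformly over $i\ne j$,
$$\Theta_{ij}=-W_{ij}+\eta^2(\mathsf B^2)_{ij}+o(\eta^2).\tag{15}$$

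*The graph has a triangle.* The solution on $B$ satisfies $|Z^k_{ij}|\le\lambda_1+\tau$, so (15) applies. Let $i,j\in R_0$ correspond to an edge of a triangle. Then $W^1_{ij}\le\eta^2/2+\tau$ and $(\mathsf B^2)_{ij}\ge1$, so $\Theta^1_{ij}>0$. For CNJGL, one of $i,j$ is therefore active.

For PNJGL, $\Theta^2_{ij}>0$ would force $\Gamma^2_{ij}=\lambda_1$, and hence $W^2_{ij}\ge\lambda_1-\tau$. Then (15) would give $\Theta^2_{ij}<0$, a contradiction. So $\Theta^1_{ij}\ne\Theta^2_{ij}$, and again one of $i,j$ is active.

An active node has load $\tau$. In both formulations,
$$\mu\le\tau-\tau\sqrt{1+p^{-2}}\le-\tau/(3p^2).$$

*No triangle, CNJGL.* Solve the relaxed problem on $B$ with $U=J$. The entries of $W^k$ in rows of $J$ are within $\lambda_1+\tau$ of those of $I+\eta\mathsf B$, and $\Theta^k_{RR}$ is diagonal. For distinct $i,j\in R$, it follows that
$$W^k_{ij}=W^k_{iJ}(W^k_{JJ})^{-1}W^k_{Jj}=\eta^2(\mathsf B^2)_{ij}+o(\eta^2).\tag{16}$$
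Thus $|W^k_{ij}|\le\lambda_1$. If $\mathsf A'_{ij}=1$, then $(\mathsf B^2)_{ij}=0$, so $Z^1_{ij}=\lambda_1-\eta^2/2+o(\eta^2)$. Consequently $\|Z_{ij}\|_\infty\le\lambda_1$ throughout $R\times R$, and these pairs carry no load.

Now (15) applies, and gives $\Theta^k_{hj}=-\eta\mathsf B_{hj}+o(\eta)$ for $h\in J$ and $j\in R$. The entries $Z_{hR}$ are constrained only through the load of $h$. By (10), the vector $\operatorname{soft}(Z_{hR},\lambda_1)$ maximizes the inner product with $\Theta_{hR}$ among vectors of no larger Euclidean norm. It is therefore a nonnegative multiple of $\Theta_{hR}$, with norm at most $\tau$. Using the $4m$ nodes of $R_1$,
$$\phi_{hj}(Z_{hj})^2\le\tau^2\frac{\|\Theta_{hj}\|_2^2}{\|\Theta_{hR}\|_2^2}\le(1+o(1))\frac{\tau^2}{4m}.$$
Summing over $h$ gives $L_j(Z)\le(1/2+o(1))\tau$ for $j\in R$. The relaxed solution is thus the block solution, and $\mu\ge\tau/4$.

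*No triangle, PNJGL.* Let $W$ maximize $\log\det W$ subject to a unit diagonal and $|W_{ij}-\eta\mathsf B_{ij}|\le\lambda_1$ for all pairs $i\ne j$ that meet $J$. By first-order optimality, $\Theta=W^{-1}$ is diagonal on $R\times R$, and $(W_{ij}-\eta\mathsf B_{ij})\Theta_{ij}=\lambda_1|\Theta_{ij}|$ on the constrained pairs.

The computation (16) applies unchanged. It gives $|W_{ij}-\bar S^k_{ij}|\le\lambda_1$ on $R\times R$ for both $k$. So $(\Theta,\Theta)$ satisfies (7) with all loads zero, and $\mu\ge\tau/4$.

*Conclusion.* The margin is positive exactly when the graph is triangle-free, and $|\mu|\ge\eta^2/(24p^2)$ in every case. This exceeds $(2p\eta)^{2+\gamma}$ once $C$ is large enough in terms of $\gamma$. All entries have $O(\log p)$ bits. ∎
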